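# The Worst-Case Drift Tolerance of Multidimensional Asynchronous Newton-Raphson Consensus Is $(4+o(1))/\sqrt\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asynchronous Newton-Raphson Consensus has global convergence guarantees when all the agents update equally often, and local ones when they merely update persistently. We determine how much uniformity is needed in multidimensional problems whose local costs are smooth and strongly convex, with condition number $\kappa$. Let the update frequencies drift by a relative amount $\delta$ around nominal values. For arbitrary nominal values and $\delta<2\sqrt\kappa/(\kappa+1)$, sufficiently small steps give exponential convergence from any given bounded set. For equal nominal values the same holds up to $\delta=(4-o(1))/\sqrt\kappa$ as $\kappa\to\infty$, on every connected network and in every dimension. The constant 4 is optimal. For $\kappa>38$ and $4/(\sqrt{\kappa-2}-2)<\delta<1$ we construct two costs on $\mathbb R^4$ such that, for every small step and every initial condition in an open set, some admissible activation sequence keeps the two agents apart forever.

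**Keywords:** second order methods, asynchronous algorithms, global convergence, worst-case analysis

## 1. INTRODUCTION

Agents that solve an optimization problem without a common clock do not work at the same pace, and the pace of each one changes over time. It is thus important to know how much of this irregularity a distributed algorithm can absorb.

The question is delicate for the Newton-Raphson Consensus (NRC). Its agents never average their estimates of the minimizer. They average local quadratic models, and each of them then moves towards the minimizer of the averaged model. With equal paces this contracts their disagreement. With unequal paces, the motion of the common target can create new disagreement.

The closest results can be divided into global and local ones.

*Global results* require equal paces. Varagnolo et al. (2016) treat the synchronous multidimensional algorithm. Zanella et al. (2012) introduce the Asynchronous NRC (ANRC) for scalar problems. Their Thm. 6 gives convergence from any ball, for small enough steps, when all the agents have the same asymptotic activation frequency.

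*Local results* need only persistent activations, i.e., bounded idle periods. This is the case of Zanella et al. (2012, Thm. 7), of the extension to lossy directed networks by Carli et al. (2015), and of its multidimensional version by Bof et al. (2017). The last two works report that in simulations the basin of attraction is large, and that stability seems to depend mostly on the step size.

Our aim is to locate the boundary between these two regimes, for smooth and strongly convex local costs with condition number $\kappa$. We show that unequal but steady frequencies are harmless, whatever their ratios. What matters is the *drift*, namely the relative fluctuation of the frequencies over time. Around equal frequencies, and in the worst case over networks and costs in any dimension $n\ge4$, the tolerable drift is $(4+o(1))/\sqrt\kappa$. Beyond this value, reducing the step does not restore convergence. To our knowledge, neither global convergence under unequal frequencies nor such an obstruction has been established before.

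The proofs borrow several known tools. Averaging and separation of time scales (Khalil, 2001, Chaps. 10–11) underlie the works above. Our state variables, the disagreement and the mean gradient, are those of the partial inverse of Spingarn (1983). The counterexample uses the interpolation theorem of Taylor et al. (2017), fast corrugations in the spirit of Nash (1954), and a standard logarithmic cutoff (see, e.g., Bär and Hanke, 2022).

Sec. 2 states the assumptions and Sec. 3 the notation. Sec. 4 describes the algorithm and its slow dynamics. Sec. 5 contains the convergence results, Sec. 6 the matching counterexample, and Sec. 7 some open questions. The proofs are in the appendices.

## 2. PROBLEM FORMULATION

We consider $N\ge2$ agents on a fixed, undirected and connected graph. Agent $i$ owns a cost $f_i:\mathbb R^n\to\mathbb R$, and the agents seek
$$x^*:=\arg\min_x\sum_{i=1}^N f_i(x).$$

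**Assumption 1** (convexity). Every $f_i$ is $C^3$ and satisfies $\mu I\preceq\nabla^2f_i\preceq LI$ on $\mathbb R^n$, with $\mu>0$. We set $\kappa:=L/\mu$.

At each time $k=1,2,\dots$ one agent and one of its edges are activated. The flag $w_i(k)$ is 1 if agent $i$ is the active one, and 0 otherwise.

**Assumption 2** (activation with drift $\delta$). There are nominal frequencies $p_i>0$ with $\sum_ip_i=1$, a drift $\delta\in[0,1)$ and an integer $B\ge1$ such that every edge is activated in every window of length $B$, and
$$\Big|\sum_{k=l+1}^{l+j}w_i(k)-p_ij\Big|\le\delta p_ij+B\qquad\text{for all } i \text{ and all } l,j\ge0. \tag{1}$$

The uniform activations of Zanella et al. (2012), whose empirical frequencies tend uniformly to $1/N$, satisfy Ass. 2 with $p_i=1/N$, any $\delta>0$ and a suitable $B$. In turn, every sequence satisfying Ass. 2 is persistent.

## 3. NOTATION

Bold symbols collect the variables of all the agents, as in $\boldsymbol x=(x_1,\dots,x_N)$. Euclidean norms are written $|\cdot|$ for local vectors and $\|\cdot\|$ for stacked ones. Angle brackets denote network averages, $\langle x_i\rangle:=\frac1N\sum_ix_i$. We set
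$$K:=\sqrt\kappa,\qquad\Lambda:=K+K^{-1},$$
$$h_i(x):=\nabla^2f_i(x),\qquad g_i(x):=h_i(x)x-\nabla f_i(x),\qquad F(\boldsymbol x):=\langle h_i(x_i)\rangle^{-1}\langle g_i(x_i)\rangle .$$

The local directions and their images under the Hessians are
$$u_i:=F(\boldsymbol x)-x_i,\qquad v_i:=h_i(x_i)u_i .$$
The mean estimate, the disagreements and the mean gradient are
$$m:=\langle x_i\rangle,\qquad s_i:=x_i-m,\qquad q:=\langle\nabla f_i(x_i)\rangle .$$
These definitions give
$$u_i=\langle u_j\rangle-s_i,\qquad\langle v_i\rangle=-q. \tag{2}$$

## 4. THE ASYNCHRONOUS ALGORITHM AND ITS SLOW DYNAMICS

Fix $\alpha\in(0,1)$, and let $P(k)$ be the symmetric gossip matrix of the edge active at time $k$. Each endpoint gives weight $1-\alpha$ to its own value and $\alpha$ to the other one, and the remaining agents keep their values.

---
**Algorithm 1** ANRC with step $\varepsilon$

*(initialization)*

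1: $\boldsymbol x(0)=\boldsymbol x(-1)=\boldsymbol x_0,\quad\boldsymbol y(0)=\boldsymbol g(\boldsymbol x_0),\quad\boldsymbol z(0)=\boldsymbol h(\boldsymbol x_0)$

*(for $k=1,2,\dots$)*

2: $\boldsymbol y(k)=P(k)\big[\boldsymbol y(k-1)+\boldsymbol g(\boldsymbol x(k-1))-\boldsymbol g(\boldsymbol x(k-2))\big]$

3: $\boldsymbol z(k)=P(k)\big[\boldsymbol z(k-1)+\boldsymbol h(\boldsymbol x(k-1))-\boldsymbol h(\boldsymbol x(k-2))\big]$

4: $x_i(k)=x_i(k-1)+\varepsilon w_i(k)\big(z_i(k)^{-1}y_i(k)-x_i(k-1)\big)$

---

Alg. 1 is the vector form of Alg. 2 in Zanella et al. (2012), with one difference. Read literally, that listing discards the increments of an agent that is not on the next active edge. We let every agent add its increments to its own registers, as in Bof et al. (2017). The two versions coincide for $N=2$, which is the setting of our counterexample.

As in Zanella et al. (2012), global convergence allows the step to depend on the size of the initial error.

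**Definition 3.** Fix the costs, the graph, $\alpha$ and the $p_i$'s. Alg. 1 *tolerates the drift* $\delta$ if for every $B$ and $r$ there are $\bar\varepsilon,C,\gamma>0$ with the following property. For all $\varepsilon\in(0,\bar\varepsilon)$, all activations satisfying Ass. 2 and all $\boldsymbol x_0$ with $\|\boldsymbol x_0-\mathbb 1\otimes x^*\|\le r$, the iterates are well defined and
$$\|\boldsymbol x(k)-\mathbb 1\otimes x^*\|\le Ce^{-\gamma\varepsilon k}.$$

For small $\varepsilon$ the ratios $z_i^{-1}y_i$ track $F(\boldsymbol x)$. In the time $t=\varepsilon k/N$ the estimates then follow
$$\dot x_i=Np_i\big(1+\rho_i(t)\big)\big(F(\boldsymbol x)-x_i\big),\qquad|\rho_i(t)|\le\delta, \tag{3}$$
with measurable $\rho_i$'s. Since $F$ is $C^1$ and has linear growth, the solutions of (3) are unique and global.

**Proposition 4.** Let Ass. 1 hold. If $\mathbb 1\otimes x^*$ is globally exponentially stable for (3), uniformly over the $\rho_i$'s, then Alg. 1 tolerates the drift $\delta$.

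## 5. CONVERGENCE UNDER SMALL DRIFTS

**Theorem 5** (arbitrary frequencies). Let Ass. 1 hold. For any nominal frequencies, Alg. 1 tolerates every drift
$$\delta<\frac{2\sqrt\kappa}{\kappa+1}.$$

In particular, one agent may be steadily faster than another by any factor. The proof uses the Lyapunov function
$$V=\sum_i\frac{1}{Np_i}(x_i-x^*)^T\big(\nabla f_i(x_i)-\nabla f_i(x^*)\big). \tag{4}$$

For equal nominal frequencies and large $\kappa$, the bound can be almost doubled.

**Theorem 6** (equal frequencies). For every $c\in(0,4)$ there is $\kappa_0$, depending only on $c$, such that the following holds. If Ass. 1 holds with $\kappa\ge\kappa_0$ and $p_i=1/N$, then Alg. 1 tolerates every drift $\delta\le c/\sqrt\kappa$.

The intuition is as follows. For $p_i=1/N$, (2) and (3) give
$$\dot s_i=-s_i+\rho_iu_i-\langle\rho_ju_j\rangle,\qquad\dot q=-q+\langle\rho_jv_j\rangle. \tag{5}$$
Without drift, the disagreement and the mean gradient decay as $e^{-t}$ for all costs. The drift couples them to the $u_i$'s and $v_i$'s, which in suitable units can be $\sqrt\kappa$ times larger. This explains the order $1/\sqrt\kappa$.

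The constant 4 requires comparing gradients at *different* times. Convexity forces the large motions of the estimates and those of the gradients into almost orthogonal subspaces, and this halves the effect of the drift.

## 6. A NON-CONVERGENT EXAMPLE

**Theorem 7** (failure for all small steps). Let $n\ge4$, $\kappa>38$ and
$$\frac{4}{\sqrt{\kappa-2}-2}<\delta<1 .$$
There are two $C^\infty$ costs satisfying Ass. 1 with $L/\mu=\kappa$, and a nonempty open set $\mathcal B\subset\mathbb R^{2n}$, with the following property. For every $\alpha\in(0,1)$, every sufficiently small $\varepsilon$ and every $\boldsymbol x_0\in\mathcal B$, there is an activation sequence satisfying Ass. 2 with $p_1=p_2=\frac12$, drift $\delta$ and $B=1$, for which Alg. 1 is well defined and
$$|x_1(k)-x_2(k)|\ge1\qquad\text{for all }k .$$

In the example the two estimates travel along a large circle in one plane, while their difference rotates in the orthogonal plane. The costs make the common target $F$ oscillate rapidly in this second plane. The first agent is slightly faster when the target is on one side, and the second when it is on the other. Each oscillation thus separates the agents a little, and on average this compensates for their natural contraction. The same mechanism, acting on the gradients, sustains the motion along the circle.

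Let $\delta^*(\kappa)$ be the supremum of the drifts that are tolerated, with $p_i=1/N$, for all dimensions, networks, weights $\alpha$ and costs satisfying Ass. 1 with $L/\mu=\kappa$. Thms. 5–7 give:

**Corollary 8.** For $\kappa>38$,
$$\frac{2\sqrt\kappa}{\kappa+1}\le\delta^*(\kappa)\le\frac4{\sqrt{\kappa-2}-2},\qquad\text{and}\qquad\lim_{\kappa\to\infty}\sqrt\kappa\,\delta^*(\kappa)=4 .$$
The same holds if the dimension is fixed to any $n\ge4$.

For instance, when $\kappa=10^6$ a drift of $0.19\%$ is always tolerated, while a drift of $0.41\%$ can defeat every small step.

**Remark 9.** The sequences in Thm. 7 are persistent, so for Alg. 1 in dimension $n\ge4$ persistence does not imply global convergence. Faster consensus does not help, since for $N=2$ and $\alpha=\frac12$ the averaging is exact at every step. The result is a worst-case one: the costs are fixed, but the sequence depends on $\varepsilon$ and $\boldsymbol x_0$.

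## 7. CONCLUSIONS AND FUTURE WORKS

For smooth and strongly convex local costs, global convergence of the ANRC does not require equal update frequencies. In dimension at least four, a worst-case guarantee does require nearly steady ones. Around equal frequencies the tolerable drift is asymptotically $4/\sqrt\kappa$, and two agents suffice to attain this limit.

Thms. 5 and 6 hold in every dimension, but we do not claim that Thm. 6 is sharp for $n\le3$. We have also not determined $\delta^*(\kappa)$ for finite $\kappa$, nor the best constant for unequal nominal frequencies.

## Appendix A. SEPARATION OF TIME SCALES

The estimates in Alg. 1 are equivariant under translations, and they do not change if all the costs are multiplied by the same positive constant. We thus take $\mu=1/K$ and $L=K$ in all the appendices. In Apps. A and B we also take $x^*=0$, so that $F(\boldsymbol 0)=0$.

Each $P(k)$ is symmetric with eigenvalues $1$ and $1-2\alpha$, so it strictly shortens every vector that it does not fix. Only constant vectors are fixed by all the matrices in a window of length $B$, and there are finitely many possible windows. Hence, for some $C$ and $\lambda\in(0,1)$,
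$$\big\|P(k)\cdots P(j+1)-\tfrac1N\mathbb 1\mathbb 1^T\big\|\le C\lambda^{k-j}. \tag{6}$$

Define $\tau:=\varepsilon/N$, $e(0):=1$ and
$$e(k):=\lambda e(k-1)+\|\boldsymbol x(k)-\boldsymbol x(k-1)\|.$$

**Lemma 10.** Fix $R,T>0$, and let every edge be activated in every window of length $B$. There are $C,\bar\varepsilon>0$, independent of $l$ and of the activations, such that the following holds for $\varepsilon<\bar\varepsilon$ and $M:=\lceil T/\tau\rceil$.

Suppose that $\|\boldsymbol x(k)\|\le R$ for $k\le l$. Let $\boldsymbol\xi$ solve (3) on $[0,M\tau]$, with $\boldsymbol\xi(0)=\boldsymbol x(l)$, $\|\boldsymbol\xi\|\le R/2$ and
$$\Big|\sum_{k=1}^jw_i(l+k)-\frac1\tau\int_0^{j\tau}p_i(1+\rho_i)\,dt\Big|\le B\qquad\text{for all } i \text{ and } j\le M. \tag{7}$$
Then up to time $l+M$ the iterates are well defined, $\|\boldsymbol x(k)\|\le R$ and $e(k)\le1$. Moreover
$$\max_{j\le M}\|\boldsymbol x(l+j)-\boldsymbol\xi(j\tau)\|+e(l+M)\le C\varepsilon X_l,\qquad X_l:=\|\boldsymbol x(l)\|+e(l). \tag{8}$$

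*Proof.* We first consider only those $k$ for which $\boldsymbol x(0),\dots,\boldsymbol x(k-1)$ lie in the ball of radius $R$. On this ball $\boldsymbol g$, $\boldsymbol h$ and $F$ are Lipschitz.

The averages of $\boldsymbol y(k)$ and $\boldsymbol z(k)$ equal those of $\boldsymbol g(\boldsymbol x(k-1))$ and $\boldsymbol h(\boldsymbol x(k-1))$. Unrolling lines 2–3 and using (6) shows that $y_i(k)$ and $z_i(k)$ are within $Ce(k-1)$ of these averages.

We claim, by induction, that for small $\varepsilon$
$$z_i(k)\succeq\tfrac\mu2I,\qquad\|\boldsymbol x(k)-\boldsymbol x(k-1)\|\le C_1\varepsilon,\qquad e(k)\le1 .$$
If this holds before time $k$, then $e(k-1)\le\lambda^{k-1}+C_1\varepsilon/(1-\lambda)$. This gives the bound on $z_i(k)$ when $k$ exceeds a fixed $k_0$. For $k\le k_0$ the bound holds because $z_i(k)$ is within $O(\varepsilon)$ of a convex combination of the initial Hessians. Since $e(k-1)\le1$, the vector $y_i(k)$ is bounded independently of $C_1$, and line 4 gives the second bound for a suitable $C_1$. The third follows when $C_1\varepsilon\le1-\lambda$.

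Consequently
$$|z_i(k)^{-1}y_i(k)-F(\boldsymbol x(k-1))|\le Ce(k-1),\qquad\|\boldsymbol x(k)-\boldsymbol x(k-1)\|\le C\varepsilon X_{k-1}.$$
Thus $X_k\le(1+C\varepsilon)X_{k-1}$. For $j\le M$ we get $X_{l+j}\le CX_l$, and then $e(l+j)\le(\lambda^j+C\varepsilon)X_l$. This bounds $e(l+M)$ as in (8), and shows that $\sum_{j\le M}e(l+j)\le CX_l$. Therefore
$$x_i(l+j)=x_i(l)+\sum_{k=1}^j\varepsilon w_i(l+k)\,u_i\big(\boldsymbol x(l+k-1)\big)+O(\varepsilon X_l).$$

Over the window, both the size and the total variation of $u_i$ are $O(X_l)$. By (7) and summation by parts, replacing $\varepsilon w_i(l+k)$ with $\int_{(k-1)\tau}^{k\tau}Np_i(1+\rho_i)\,dt$ costs $O(\varepsilon X_l)$. The samples $\boldsymbol\xi(j\tau)$ satisfy the resulting relation with an error of the same order, because $\|\dot{\boldsymbol\xi}\|\le CX_l$. The discrete Gronwall inequality gives (8).

These estimates hold up to and including a possible first exit from the ball. Since $\|\boldsymbol\xi\|\le R/2$ and $X_l\le R+1$, no exit occurs for small $\varepsilon$. ∎

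*Proof of Prop. 4.* Set
$$W_i(k):=\sum_{j\le k}w_i(j)-p_ik,\qquad\widetilde W_i(t):=\inf_{k\ge0}\big(W_i(k)+\delta p_i|t-k|\big).$$
By (1), $W_i-B\le\widetilde W_i\le W_i$ on the nonnegative integers, and $\widetilde W_i$ is $\delta p_i$-Lipschitz. Hence $\rho_i(t):=\widetilde W_i'(l+t/\tau)/p_i$ satisfies $|\rho_i|\le\delta$ and (7).

Let $\|\boldsymbol\xi(t)\|\le c_0e^{-\gamma_0t}\|\boldsymbol\xi(0)\|$ for all solutions of (3), with $c_0\ge1$. Choose $T$ with $c_0e^{-\gamma_0T}\le\frac14$, and $R=2c_0(r+1)$. Apply Lemma 10 at $l=0,M,2M,\dots$. For small $\varepsilon$ it gives $X_{l+M}\le X_l/2$, and $\|\boldsymbol x(k)\|\le(c_0+1)X_l$ in between. Since $M=O(1/\varepsilon)$, the claim follows. ∎

## Appendix B. PROOFS OF THE CONVERGENCE RESULTS

By Prop. 4 it suffices to study (3). Let $\phi_i:=\nabla f_i(x_i)-\nabla f_i(0)$, so that $\langle\phi_i\rangle=q$.

A symmetric matrix $H$ with spectrum in $[1/K,K]$ satisfies $I+H^2\preceq\Lambda H$. Applying this to $h_i(x_i)$ and to $\int_0^1h_i(\theta x_i)\,d\theta$ gives
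$$|u_i|^2+|v_i|^2\le\Lambda\,u_i^Tv_i,\qquad|x_i|^2+|\phi_i|^2\le\Lambda\,x_i^T\phi_i . \tag{9}$$

### B.1 Proof of Theorem 5

The function (4) satisfies
$$\dot V=\sum_i(1+\rho_i)(u_i^T\phi_i+x_i^Tv_i).$$
The vector $x_i+u_i=F$ does not depend on $i$, and $\sum_i(\phi_i+v_i)=0$ by (2). Hence $\sum_i(x_i+u_i)^T(\phi_i+v_i)=0$, that is,
$$\sum_i(u_i^T\phi_i+x_i^Tv_i)=-\sum_i(x_i^T\phi_i+u_i^Tv_i).$$
By (9),
$$|u_i^T\phi_i+x_i^Tv_i|\le\tfrac12\big(|u_i|^2+|\phi_i|^2+|x_i|^2+|v_i|^2\big)\le\tfrac\Lambda2\big(x_i^T\phi_i+u_i^Tv_i\big).$$
For $\delta<2/\Lambda=2\sqrt\kappa/(\kappa+1)$ we conclude that
$$\dot V\le-(1-\delta\Lambda/2)\sum_ix_i^T\phi_i.$$
Both $V$ and the last sum are comparable to $\|\boldsymbol x\|^2$, so (3) is uniformly globally exponentially stable. ∎

### B.2 Proof of Theorem 6

Fix $c'\in(c,4)$ and set $\gamma:=1-\sqrt{c'}/2\in(0,1)$. Choose $T\ge1$ such that
$$e^{-\gamma T}\big(1+6\sqrt{T/\gamma}\big)\le\tfrac12 .$$
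Take $K$ so large that $\delta\le c/K$ implies $\delta(\Lambda+2)\le c'$ and $1-\delta\ge\gamma$. The constants in $O(\cdot)$ below depend only on $T$.

*Step 1: a priori bounds.* Let $Z:=\max_i|s_i|+|q|$ and $D:=\langle u_i^Tv_i\rangle\ge0$. By (2),
$$D=-\langle q^Tu_i+s_i^Tv_i\rangle,\qquad\langle x_i^T\phi_i\rangle=\langle q^Tx_i+s_i^T\phi_i\rangle. \tag{10}$$
Together with (9) and the Cauchy-Schwarz inequality, this gives
$$\langle|u_i|^2+|v_i|^2\rangle\le\Lambda D\le\Lambda^2Z^2,\qquad\langle|x_i|^2+|\phi_i|^2\rangle\le\Lambda\langle x_i^T\phi_i\rangle\le\Lambda^2Z^2. \tag{11}$$
In particular, for a given problem $Z$ is comparable to $\|\boldsymbol x\|$.

From (5) and $|u_i|\le\langle|u_j|\rangle+|s_i|$ we get, almost everywhere,
$$\dot Z\le-(1-\delta)Z+3\delta\sqrt{\Lambda D}\le-\gamma Z+6\sqrt{\delta D}. \tag{12}$$
By (11) this implies $\dot Z\le12Z$. It therefore suffices to prove $Z(T)\le Z(0)/2$ for all solutions.

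If $Z(0)=0$ the solution is zero. Otherwise we replace $f_i(x)$ with $f_i(Z(0)x)/Z(0)^2$ and assume $Z(0)=1$. Then on $[0,T]$:

- $s_i$, $q$, $\dot s_i$ and $\dot q$ are $O(1)$, uniformly in $i$;
- $m$, $\dot m$, $\langle|u_i|\rangle$, $\langle|v_i|\rangle$, $\langle|\phi_i|\rangle$ and $\langle x_i^T\phi_i\rangle$ are $O(K)$.

*Step 2: an orthogonal splitting.* The function $\tilde f_i(x):=f_i(x)-f_i(0)-\nabla f_i(0)^Tx$ is convex and nonnegative. Hence, for $t,t'\in[0,T]$,
$$\phi_i(t')^T\big(x_i(t)-x_i(t')\big)\le\tilde f_i(x_i(t))\le x_i(t)^T\phi_i(t),$$
and so
$$m(t)^T\phi_i(t')\le x_i(t)^T\phi_i(t)+x_i(t')^T\phi_i(t')+|s_i(t)|\,|\phi_i(t')| .$$
The right side is nonnegative and has average $O(K)$. The left side has average $m(t)^Tq(t')=O(K)$. Therefore
$$\big\langle|m(t)^T\phi_i(t')|\big\rangle=O(K). \tag{13}$$

Take $O(K^{1/3})$ times $t_j$ forming a grid of $[0,T]$ with spacing at most $K^{-1/3}$, and set $\Sigma:=\sum_jm(t_j)m(t_j)^T$. Let $\Pi$ be the orthogonal projection onto the eigenspaces of $\Sigma$ with eigenvalues above $K^{4/3}$, and let $\Pi^\perp:=I-\Pi$.

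Then $|\Pi^\perp m(t_j)|\le K^{2/3}$. Moreover, every vector $\phi$ satisfies
$$|\Pi\phi|\le K^{-2/3}(\phi^T\Sigma\phi)^{1/2}\le K^{-2/3}\sum_j|m(t_j)^T\phi|.$$
Using $\dot m=O(K)$ and (13), we obtain on all of $[0,T]$
$$|\Pi^\perp m|=O(K^{2/3}),\qquad\langle|\Pi\phi_i|\rangle=O(K^{2/3}). \tag{14}$$

*Step 3: a negligible term.* Put $\hat s_i:=\Pi^\perp s_i$ and $\hat q:=\Pi q$, so that $\hat s_i^T\hat q=0$. By (10),
$$D+\mathcal R=-\langle\hat q^Tu_i+\hat s_i^Tv_i\rangle,\qquad\mathcal R:=q^T\Pi^\perp\langle u_i\rangle+\langle s_i^T\Pi v_i\rangle. \tag{15}$$
Since $\dot m=\langle(1+\rho_i)u_i\rangle$ and $\dot\phi_i=(1+\rho_i)v_i$,
$$\mathcal R=q^T\Pi^\perp\dot m+\langle s_i^T\Pi\dot\phi_i\rangle+O(1).$$
The projection $\Pi$ is constant. Integrating by parts and using Step 1 and (14), we find
$$\int_0^Te^{2\gamma t}\,\mathcal R\,dt=O(K^{2/3}). \tag{16}$$

*Step 4: dissipation.* Let $E:=\langle|\hat s_i|^2\rangle+|\hat q|^2$. By (5) and $\langle\hat s_i\rangle=0$,
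$$\tfrac12\dot E\le-E+\delta\big\langle|\hat s_i^Tu_i+\hat q^Tv_i|\big\rangle .$$
Let $\sigma_i\in\{-1,1\}$ be the sign of $\hat s_i^Tu_i+\hat q^Tv_i$. By (15),
$$\big\langle|\hat s_i^Tu_i+\hat q^Tv_i|\big\rangle+D+\mathcal R=\big\langle(\sigma_i\hat s_i-\hat q)^T(u_i-\sigma_iv_i)\big\rangle\le\sqrt{E\,(\Lambda+2)D}.$$
The inequality uses $\hat s_i^T\hat q=0$ and the bound $|u_i-\sigma_iv_i|^2\le(\Lambda+2)u_i^Tv_i$, which follows from (9). Hence
$$\tfrac12\dot E\le-E+\sqrt{c'}\sqrt{E\,\delta D}-\delta D-\delta\mathcal R\le-\gamma(E+\delta D)-\delta\mathcal R .$$

Multiply by $e^{2\gamma t}$ and integrate. Since $E(0)\le1$, (16) gives
$$\gamma\int_0^Te^{2\gamma t}\,\delta D\,dt\le\tfrac12+O(K^{-1/3})\le1$$
for all $K$ above a threshold that depends only on $c$. Finally, (12) and the Cauchy-Schwarz inequality yield
$$Z(T)\le e^{-\gamma T}\Big(1+6\int_0^Te^{\gamma t}\sqrt{\delta D}\,dt\Big)\le e^{-\gamma T}\big(1+6\sqrt{T/\gamma}\big)\le\tfrac12 .\qquad∎$$

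## Appendix C. PROOF OF THEOREM 7

It suffices to treat $n=4$, since further coordinates $x'$ decouple if we add $\frac12|x'|^2$ to both costs. We label the agents $+$ and $-$, and no longer assume $x^*=0$. With $\rho_\pm=\pm\rho$, system (3) reads
$$\dot x_\pm=(1\pm\rho)\big(F(\boldsymbol x)-x_\pm\big). \tag{17}$$

We first design two closed curves, and then costs for which they solve (17). We then make this orbit controllable and use the activations to keep Alg. 1 close to it.

### C.1 The curves

Let $S$ be the symmetric orthogonal matrix that exchanges the two factors of $\mathbb R^4=\mathbb R^2\times\mathbb R^2$. Put
$$a(t):=(\cos t,\sin t,0,0),\qquad b(t):=Sa(t).$$
The vectors $a,\dot a,b,\dot b$ are orthonormal.

By the hypothesis on $\delta$ we can fix $A$ with
$$2/\delta<A<\tfrac12\sqrt{\kappa-2}-1 .$$
Choose a smooth $2\pi$-periodic function $\sigma$ with $|\sigma|\le1$, mean zero and mean square $2/(\delta A)<1$, which vanishes near $0$. A suitably smoothed and scaled square wave has these properties.

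For an even integer $\nu$ set
$$\rho(t):=\delta\,\sigma(\nu t),\qquad U(t):=\tfrac K2\dot a(t)+A\,\sigma(\nu t)\,b(t),$$
$$s(t):=\int_{-\infty}^te^{t'-t}\rho(t')U(t')\,dt',\qquad m(t):=-\frac12\int_t^{t+\pi}(U-\rho s)\,dt' .$$
The functions $U$, $s$ and $m$ change sign under $t\mapsto t+\pi$. They satisfy $\dot s=-s+\rho U$ and $\dot m=U-\rho s$. Thus $x_\pm:=m\pm s$ are smooth and $2\pi$-periodic, and
$$\dot x_\pm=(1\pm\rho)(U\mp s). \tag{18}$$

As $\nu\to\infty$, the Riemann-Lebesgue lemma shows that $\rho U$ converges weakly to $2b$. The functions $s$ and $m$ are Lipschitz uniformly in $\nu$. We obtain, first for $s$ and then for $m$,
$$s\to b-\dot b,\qquad m\to\tfrac K2a\qquad\text{uniformly}. \tag{19}$$

**Lemma 11.** For large $\nu$, all the velocities $\dot x_\pm(t)$ and all the chords $x_\pm(t)-x_\pm(t')$ with $t-t'\notin2\pi\mathbb Z$ lie in the open cone
$$\mathcal C_\pm:=\{\xi:\ 2|\xi|^2<\pm\Lambda\,\xi^TS\xi\}.$$

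*Proof.* Consider the vectors
$$\omega_\pm(t,\theta):=\tfrac K2\dot a(t)+\theta b(t)\pm\dot b(t),\qquad|\theta|\le A+1.$$
They satisfy $\pm\omega_\pm^TS\omega_\pm=K$ and
$$2|\omega_\pm|^2\le\tfrac\kappa2+2(A+1)^2+2<\kappa+1=\Lambda K .$$
By compactness, an $\eta$-neighborhood of this family lies in $\mathcal C_\pm$ for some $\eta>0$.

By (19), $U(t')\mp s(t')=\omega_\pm(t',A\sigma(\nu t')\mp1)+o(1)$. So there is $\Delta\in(0,\pi)$, independent of $\nu$, such that for large $\nu$ and $|t'-t|\le\Delta$ this vector lies in the $\eta$-neighborhood of the segment $\{\omega_\pm(t,\theta):|\theta|\le A+1\}$. That neighborhood is convex, and $1\pm\rho>0$. By (18), the velocities and the chords with $0<|t-t'|\le\Delta$ are nonzero multiples of its points, so they lie in $\mathcal C_\pm$.

Now let $\Delta\le|t-t'|\le\pi$ and $\ell:=|a(t)-a(t')|$. The corresponding chord $\xi$ of the limit curve $\frac K2a\pm(b-\dot b)$ satisfies
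$$\pm\xi^TS\xi=K\ell^2,\qquad2|\xi|^2=(\tfrac\kappa2+4)\ell^2<\Lambda K\ell^2 .$$
These limit chords form a compact subset of $\mathcal C_\pm$, and (19) concludes the proof. ∎

We fix $\nu$ so large that Lemma 11 holds and $|s(t)|>1$ for all $t$.

### C.2 The costs

We use the following result (Taylor et al., 2017, Thm. 4). Let $0\le\mu<L$. Finitely many triples $(x_j,G_j,\varphi_j)$ are points, gradients and values of a $\mu$-strongly convex function with $L$-Lipschitz gradient if and only if, for all $i,j$,
$$\varphi_i-\varphi_j-G_j^T(x_i-x_j)\ge\frac{\frac1L|G_i-G_j|^2+\mu|x_i-x_j|^2-\frac{2\mu}L(G_i-G_j)^T(x_i-x_j)}{2(1-\mu/L)} . \tag{20}$$

**Lemma 12.** Let $Q$ be symmetric and orthogonal. Let $\Gamma$ be a smooth closed curve whose velocities and chords all satisfy $2|\xi|^2<\Lambda\,\xi^TQ\xi$. Then there are $K_1<K$ and a $C^\infty$ function $f$ such that $K_1^{-1}I\preceq\nabla^2f\preceq K_1I$ everywhere and $\nabla f(x)=Qx$ on $\Gamma$.

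*Proof.* The strict inequality implies that $\Gamma$ is embedded. Its unit chords and unit tangents together form a compact set. Hence the hypothesis also holds with $\Lambda_0:=K_0+K_0^{-1}$ in place of $\Lambda$, for some $K_0\in(1,K)$.

*A global extension.* Consider the triples $(x,Qx,\frac12x^TQx)$ with $x\in\Gamma$, and the constants $\mu=1/K_0$, $L=K_0$. Condition (20) reduces to $\Lambda_0\,\xi^TQ\xi\ge2|\xi|^2$ for the chord $\xi=x_i-x_j$, so it holds.

Interpolate on increasing finite sets with dense union in $\Gamma$, and pass to a limit by the Arzelà-Ascoli theorem. This gives a $K_0^{-1}$-strongly convex function $f^{(0)}$ with $K_0$-Lipschitz gradient. Its values and gradients on $\Gamma$ are those of $\frac12x^TQx$.

*A smooth local extension.* Let $\xi(t)$ be the unit tangent at the point $x(t)$ of $\Gamma$, and let $\beta:=(Q-\frac{\Lambda_0}2I)\xi$. Then $\xi^T\beta<0$, and
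$$|\beta|^2=1-\Lambda_0\,\xi^TQ\xi+\tfrac{\Lambda_0^2}4<\tfrac{\Lambda_0^2}4-1=\Big(\tfrac{K_0-K_0^{-1}}2\Big)^2 .$$
Since $\xi^T\beta<0$, the Householder reflection $\Omega(t)$ that maps $\xi$ to $\beta/|\beta|$ is smooth in $t$. The matrix $H:=\frac{\Lambda_0}2I+|\beta|\Omega$ is symmetric, has spectrum in $[1/K_0,K_0]$, and satisfies $H\xi=Q\xi$.

In a tubular neighborhood of $\Gamma$ write $x=x(t)+r$ with $r\perp\xi(t)$, and define
$$f^{(1)}(x):=\tfrac12x^TQx+\tfrac12r^T\big(H(t)-Q\big)r .$$
On $\Gamma$ this function has the same values and gradients as $f^{(0)}$. Its Hessian there is
$$Q+(I-\xi\xi^T)(H-Q)(I-\xi\xi^T)=H.$$

*Gluing.* Let $d$ be the distance from $\Gamma$. Near $\Gamma$,
$$|f^{(1)}-f^{(0)}|\le Cd^2,\qquad|\nabla f^{(1)}-\nabla f^{(0)}|\le Cd.$$
Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For small $\eta>0$ put $\chi:=\chi_0(\eta\log(1/d))$, with $\chi=1$ on $\Gamma$. This function is smooth and supported in $\{d\le e^{-1/\eta}\}$. It satisfies $|\nabla\chi|\le C\eta/d$ and $\|\nabla^2\chi\|\le C\eta/d^2$.

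Let $f^{(2)}$ be a mollification of $f^{(0)}$, so that its Hessian has spectrum in $[1/K_0,K_0]$. Set $f:=\chi f^{(1)}+(1-\chi)f^{(2)}$. If the mollification is fine enough, given $\eta$, then
$$\nabla^2f=\chi\nabla^2f^{(1)}+(1-\chi)\nabla^2f^{(2)}+O(\eta).$$
For small $\eta$ this gives the Hessian bounds with any fixed $K_1\in(K_0,K)$. Finally, $f=f^{(1)}$ near $\Gamma$. ∎

Apply Lemma 12 to the curves $x_\pm$ with $Q=\pm S$. We obtain costs $f_\pm$ with
$$\nabla f_\pm(x_\pm(t))=\pm Sx_\pm(t).$$
Differentiating in $t$ and using (18) gives $h_\pm(x_\pm)(U\mp s)=\pm S(U\mp s)$. Since $U\mp s=m+U-x_\pm$,
$$\sum_\pm h_\pm(x_\pm)(m+U-x_\pm)=-2Ss=-\sum_\pm\nabla f_\pm(x_\pm).$$
This says that $F(\boldsymbol x(t))=m+U$. By (18), the two curves form a periodic solution of (17), with $|x_+-x_-|>2$.

### C.3 Making the orbit controllable

For a general state $\boldsymbol x$ define two vectors of $\mathbb R^8$:
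$$\zeta:=\tfrac12\big(x_+-x_-,\ \nabla f_+(x_+)+\nabla f_-(x_-)\big),$$
$$\Xi:=\tfrac12\big(x_++x_-,\ \nabla f_+(x_+)-\nabla f_-(x_-)\big).$$
The map $\boldsymbol x\mapsto\zeta$ is a diffeomorphism. Indeed, once the first component is fixed, the second is the gradient of a smooth strongly convex function of $\frac12(x_++x_-)$. In these coordinates (17) becomes
$$\dot\zeta=-\zeta+\rho\,Y(\zeta),\qquad Y:=\tfrac12(u_++u_-,\ v_+-v_-), \tag{21}$$
and $\dot\Xi=Y$ whenever $\rho=0$.

Let $\bar\zeta(t)=(s(t),q(t))$ be our periodic solution. Let $J=[0,t_J]$, with $0<t_J<2\pi$, be an interval on which $\rho=0$. We now perturb the costs so that
$$\text{the vectors }Y(\bar\zeta(t)),\ t\in J,\text{ span }\mathbb R^8. \tag{22}$$

Pick nine distinct times $t_0,\dots,t_8$ inside $J$. For each sign, fix smooth bump functions $\psi_\pm^j$ with disjoint compact supports, equal to 1 near $x_\pm(t_j)$. The curves are embedded, so the supports can avoid $x_\pm([t_J,2\pi])$.

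Choose affinely independent points $(m_j,n_j)\in\mathbb R^8$ close to the values $\Xi(t_j)$. Add to $f_\pm$ the function
$$\sum_j\psi_\pm^j(x)\,x^Tc_\pm^j,\qquad c_\pm^j:=q(t_j)\pm n_j-\nabla f_\pm\big(m_j\pm s(t_j)\big).$$
The coefficients $c^j_\pm$ tend to zero as $(m_j,n_j)\to\Xi(t_j)$. Since $K_1<K$, Ass. 1 is preserved for a sufficiently close choice. For such a choice the new gradient of $f_\pm$ at $m_j\pm s(t_j)$ is $q(t_j)\pm n_j$.

The same function $\bar\zeta$ solves (21) for the new costs. On $J$ the equation is $\dot\zeta=-\zeta$ whatever the costs, and for $t\in[t_J,2\pi]$ the costs have not changed near $x_\pm(t)$. Along the new orbit $\Xi(t_j)=(m_j,n_j)$. These points are affinely independent and $\dot\Xi=Y$ on $J$, so (22) holds. We keep the new costs, and write $\bar{\boldsymbol x}(t)$ for their periodic orbit.

For $\vartheta\in\mathbb R^8$ consider the input
$$\rho_\vartheta(t):=\rho(t)+\mathbf 1_J(t)\,\vartheta^TY(\bar\zeta(t)),\qquad t\ge0.$$
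At $\vartheta=0$ and $\zeta(0)=\bar\zeta(0)$, the derivative of $\zeta(t_J)$ with respect to $\vartheta$ is
$$\int_Je^{t-t_J}\,Y(\bar\zeta(t))Y(\bar\zeta(t))^T\,dt,$$
which is positive definite by (22).

By the implicit function theorem there is an open ball $\mathcal B$, centered at $\bar{\boldsymbol x}(0)$, such that from each of its points some small $\vartheta$ steers (17) to $\bar{\boldsymbol x}(t_J)$ at time $t_J$. The solution then follows the periodic orbit. After shrinking $\mathcal B$, all these inputs satisfy $|\rho_\vartheta|\le\delta$, and all these solutions are uniformly bounded and satisfy $|x_+-x_-|>2$.

### C.4 The activation sequence

Let $\tau=\varepsilon/2$ and $M=\lceil2\pi/\tau\rceil$. We build the sequence in blocks of $M$ steps. At the beginning $l$ of a block, suppose that $\boldsymbol x(l)\in\mathcal B$, and take the steering input of this point on $[0,M\tau]$. Let $\tilde\rho$ be the concatenation of the inputs chosen so far. Define
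$$I(k):=\frac1\tau\int_0^{k\tau}\frac{1+\tilde\rho}2\,dt,\qquad w_+(k):=\lfloor I(k)\rfloor-\lfloor I(k-1)\rfloor,\qquad w_-(k):=1-w_+(k).$$

The increments of $I$ lie in $[\frac{1-\delta}2,\frac{1+\delta}2]$, so the flags take values in $\{0,1\}$. Both (1) and (7) hold with $B=1$, and the only edge is active at every step.

Apply Lemma 10 with $T=2\pi$, after translating $x^*$ to the origin, and with $R$ equal to twice a bound on the steered solutions. Throughout the block the iterates stay within $C\varepsilon$ of the steered solution, where $C$ does not depend on the block or on $\boldsymbol x_0$. That solution ends at $\bar{\boldsymbol x}(M\tau)=\bar{\boldsymbol x}(0)+O(\varepsilon)$.

For small $\varepsilon$ we therefore have $|x_+(k)-x_-(k)|\ge1$ in the block, and $\boldsymbol x(l+M)\in\mathcal B$. Induction on the blocks completes the proof. ∎
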